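# THE APPROXIMATE SUBDIFFERENTIAL CHAIN RULE BY BLOW-UP

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the Jourani–Thibault chain rule for the approximate subdifferential in Banach spaces, where the outer function is locally Lipschitz and the inner mapping is strongly compactly Lipschitzian. The multiplier is obtained as an arbitrary approximate subgradient of one Lipschitz value function.

## 0. Introduction

Exact penalisation reduces many constrained problems to the minimisation of a composite function $f\circ F$, with $F\colon X\to Y$ and $f\colon Y\to\mathbb R$ locally Lipschitz. At a solution $\bar x$ the approximate subdifferential $\partial_A(f\circ F)(\bar x)$ contains zero. A Lagrange multiplier can then be read off from the chain rule

$$
\partial_A(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Af(F(\bar x))}\partial_A(y^*\circ F)(\bar x),\tag{1}
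$$

whose merit is that no convex hull appears on the right.

In finite dimensions (1) goes back to Mordukhovich [9] and Ioffe [3]. In Banach spaces Ioffe [5] obtained it when $F$ has a strict prederivative with compact values, and Jourani and Thibault [6, Theorem 2.5] when $F$ is strongly compactly Lipschitzian. The proof in [6] penalises the distance to the graph of $F$, applies Ioffe's sum rule, and then scalarises the subdifferential of that distance. The last step requires $\varepsilon$-subdifferentials, a fuzzy sum rule and the weak trustworthiness of separable spaces. Later treatments include [7], for reflexive spaces, and [10], for the limiting subdifferential in Asplund spaces.

Our purpose is to prove the theorem of [6], in arbitrary Banach spaces, with none of these tools. We use no sum rule, variational principle or renorming. The only results taken for granted, apart from elementary facts, are the theorems of Tychonoff, Hahn–Banach and Banach–Alaoglu.

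There are two steps. We first show that the approximate subgradients of a Lipschitz function are exactly the continuous linear minorants of its *blow-ups*, the pointwise limits of its difference quotients with moving base point. A functional $x^*$ in the left side of (1) then satisfies $x^*\le\varphi\circ\Phi$ for blow-ups $\varphi$ of $f$ and $\Phi$ of $F$. We next show that any approximate subgradient at $0$ of

$$
V(y)=\inf_{h\in X}\big[\varphi(\Phi(h)+y)-\langle x^*,h\rangle\big]
$$

serves as the multiplier $y^*$. Both properties required of $y^*$ come from a single inequality.

These ideas have antecedents. Subgradients of a value function are a classical source of multipliers (see [1, Chapter 3]), and Dutta, Pattanaik and Théra [2] derive a fuzzy chain rule from parametric optimisation. Limits of difference quotients with moving base point are studied by Thibault [12]. Our description of $\partial_A$ is akin to Kruger's primal characterisation of subdifferential stationarity [8]. The principle that a blow-up of a blow-up is again a blow-up is borrowed from the theory of tangent measures [11]. The contribution here is the proof of (1) that results from combining them.

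## 1. Preliminaries

In what follows $X$ and $Y$ are real Banach spaces, $B_X$ and $B_Y$ are their closed unit balls, $B(x,\delta)$ is a closed ball, and $d(y,K)$ is the distance from $y$ to $K$. Inequalities between functions are meant pointwise. For $G\colon X\to Y$, $x\in X$ and $t>0$ we put

$$
G_{x,t}(h)=t^{-1}\big(G(x+th)-G(x)\big),\qquad h\in X.
$$

Direct substitution gives, for $a\in X$, $s>0$ and $g\colon Y\to\mathbb R$,

$$
(G_{x,t})_{a,s}=G_{x+ta,\,ts}\qquad\text{and}\qquad(g\circ G)_{x,t}=g_{G(x),t}\circ G_{x,t}.\tag{1.1}
$$

**Definition 1.1:** [4] Let $g\colon X\to\mathbb R$ be Lipschitz near $\bar x$. For $x$ near $\bar x$ and a finite dimensional subspace $L$ of $X$, put

$$
\partial^-_Lg(x)=\{x^*\in X^*:\ \langle x^*,h\rangle\le\liminf_{t\downarrow0}g_{x,t}(h)\ \text{ for all }h\in L\}.
$$

The *approximate subdifferential* $\partial_Ag(\bar x)$ consists of those $x^*\in X^*$ such that, for every such $L$ and every $\delta>0$, each weak-star neighbourhood of $x^*$ meets $\partial^-_Lg(x)$ for some $x\in B(\bar x,\delta)$.

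**Remark.** Since $g$ is Lipschitz, $\partial^-_Lg(x)$ is the Dini subdifferential at $x$ of the function equal to $g$ on $x+L$ and to $+\infty$ elsewhere. So this is the definition used in [6]. It involves only the values of $g$ near $\bar x$, which allows $g$ to be infinite away from $\bar x$.

The first lemma is well known. We prove it for completeness.

**Lemma 1.2.** *If $V\colon Y\to\mathbb R$ is $k$-Lipschitz, then $\partial_AV(0)\ne\emptyset$.*

**Proof:** Let $N$ be a finite dimensional subspace of $Y$ and $n\ge1$ an integer. Give $N$ an inner product $(\cdot|\cdot)$ whose norm satisfies $|\cdot|\ge\|\cdot\|$. The coercive function $V+n|\cdot|^2$ attains its minimum over $N$ at some $y$. From $n|y|^2\le V(0)-V(y)\le k\|y\|$ we get $\|y\|\le k/n$. Minimality also gives

$$
-2n(y|v)\le\liminf_{t\downarrow0}V_{y,t}(v)\le k\|v\|\qquad\text{for all }v\in N.
$$

By the Hahn–Banach theorem, $-2n(y|\cdot)$ extends to some $y^*_{N,n}\in Y^*$ of norm at most $k$. This functional lies in $\partial^-_MV(y)$ for every subspace $M\subset N$. Hence any weak-star cluster point of the bounded net $(y^*_{N,n})$, as $N$ and $n$ increase, belongs to $\partial_AV(0)$. ∎

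**Definition 1.3:** A *blow-up* of $G\colon X\to Y$ at $\bar x$ is a mapping $\Gamma\colon X\to Y$ which is the pointwise norm limit of a net $(G_{x_i,t_i})$ with $x_i\to\bar x$ and $t_i\downarrow0$. The set of blow-ups is denoted by $T(G,\bar x)$.

We say that $G$ has *property* (C) at $\bar x$ if it is Lipschitz near $\bar x$ and, for each $h\in X$, there is a nonempty norm compact set $K(h)\subset Y$ with

$$
d\big(G_{x,t}(h),K(h)\big)\to0\qquad\text{as }x\to\bar x,\ t\downarrow0.
$$

This is essentially the compact Lipschitz condition of [12]. Every real-valued function that is $k$-Lipschitz near $\bar x$ satisfies it, with $K(h)=[-k\|h\|,k\|h\|]$.

**Lemma 1.4.** *Let $G$ have property* (C) *at $\bar x$, with Lipschitz constant $k$ near $\bar x$. Let $x_i\to\bar x$ and $t_i\downarrow0$.*

(a) *Some subnet of $(G_{x_i,t_i})$ converges pointwise, and $T(G,\bar x)$ is compact for pointwise convergence.*

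(b) *If $G_{x_i,t_i}\to\Gamma$ pointwise, then $\Gamma$ is $k$-Lipschitz on $X$, $\Gamma(0)=0$, the convergence is uniform on compact sets, and $G_{x_i,t_i}(h_i)\to\Gamma(h)$ whenever $h_i\to h$.*

(c) *If $\Gamma\in T(G,\bar x)$, then $\Gamma_{a,s}\in T(G,\bar x)$ for all $a\in X$ and $s>0$.*

**Proof:** (a) Let $p_i(h)$ be a point of $K(h)$ nearest to $G_{x_i,t_i}(h)$. By Tychonoff's theorem a subnet of $(p_i)$ converges in $\prod_{h\in X}K(h)$, and by (C) the corresponding subnet of $(G_{x_i,t_i})$ has the same limit. The set $T(G,\bar x)$ lies in this compact product. It is closed, being the intersection over $\delta>0$ of the pointwise closures of the sets $\{G_{x,t}:x\in B(\bar x,\delta),\ 0<t<\delta\}$.

(b) Each $G_{x_i,t_i}$ vanishes at $0$, and on any given bounded set these mappings are eventually $k$-Lipschitz. All the assertions follow.

(c) If $G_{x_i,t_i}\to\Gamma$, then $G_{x_i+t_ia,\,t_is}=(G_{x_i,t_i})_{a,s}\to\Gamma_{a,s}$ by (1.1), while $x_i+t_ia\to\bar x$ and $t_is\downarrow0$. ∎

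**Proposition 1.5.** *Let $g\colon X\to\mathbb R$ be Lipschitz near $\bar x$ and let $x^*\in X^*$. Then $x^*\in\partial_Ag(\bar x)$ if and only if $x^*\le\gamma$ for some $\gamma\in T(g,\bar x)$.*

**Proof:** Suppose that $x^*\in\partial_Ag(\bar x)$. Consider the pairs $i=(S,\varepsilon)$ with $S\subset X$ finite and $\varepsilon>0$ small, directed by increasing $S$ and decreasing $\varepsilon$. Definition 1.1, with $L=\operatorname{span}S$, provides $x_i\in B(\bar x,\varepsilon)$ such that

$$
\liminf_{t\downarrow0}g_{x_i,t}(h)>\langle x^*,h\rangle-\varepsilon\qquad\text{for all }h\in S.
$$

As $S$ is finite, there is $t_i\in\,]0,\varepsilon[$ with $g_{x_i,t_i}>x^*-\varepsilon$ on $S$. By Lemma 1.4(a) a subnet of $(g_{x_i,t_i})$ converges to some $\gamma\in T(g,\bar x)$, and $\gamma\ge x^*$.

Conversely, suppose that $x^*\le\gamma=\lim_i g_{x_i,t_i}$ with $x_i\to\bar x$ and $t_i\downarrow0$. Fix a finite dimensional subspace $L$ of $X$, a continuous linear projection $P$ of $X$ onto $L$, and an inner product $(\cdot|\cdot)$ on $L$ with norm $|\cdot|$ and closed unit ball $D$. Let $\varepsilon>0$. By Lemma 1.4(b), for large $i$ the function $g_{x_i,t_i}$ is continuous and greater than $x^*-\varepsilon$ on $D$. Therefore

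$$
w\mapsto g_{x_i,t_i}(w)-\langle x^*,w\rangle+\varepsilon|w|^2
$$

is positive where $|w|=1$. Since it vanishes at $0$, it attains its minimum over $D$ at a point $w_i$ with $|w_i|<1$. Thus, for all $h\in L$,

$$
\langle x^*,h\rangle-2\varepsilon(w_i|h)\le\liminf_{s\downarrow0}\,(g_{x_i,t_i})_{w_i,s}(h).
$$

By (1.1) this means that

$$
x^*-2\varepsilon(w_i|P\,\cdot)\in\partial^-_Lg(x_i+t_iw_i).
$$

Now $x_i+t_iw_i\to\bar x$, and the functional on the left lies within $2\varepsilon\sup_{h\in B_X}|Ph|$ of $x^*$ in norm. As $\varepsilon$ is arbitrary for each fixed $L$ and $P$, we conclude that $x^*\in\partial_Ag(\bar x)$. ∎

## 2. The main result

**Definition 2.1:** [6] A mapping $F\colon X\to Y$ is *strongly compactly Lipschitzian* at $\bar x$ if there are $\mu>0$, a function $r\colon X\times X\to\mathbb R_+$ and a multifunction $R$ from $X$ to $Y$ with nonempty norm compact values such that:

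(i) $r(x,h)\to0$ as $(x,h)\to(\bar x,0)$;

(ii) $F_{x,t}(h)\in R(h)+\|h\|\,r(x,th)B_Y$ whenever $x\in B(\bar x,\mu)$, $\|h\|\le\mu$ and $0<t<\mu$;

(iii) $R$ is upper semicontinuous and $R(0)=\{0\}$.

The next proposition is all that we need from this definition.

**Proposition 2.2.** *If $F$ is strongly compactly Lipschitzian at $\bar x$, then it has property* (C) *at $\bar x$.*

**Proof:** By (i) and (iii) there is $\delta\in\,]0,\min(\mu,1)[$ such that $R(h)\subset B_Y$ and $r(x,h)\le1$ whenever $\|h\|\le\delta$ and $x\in B(\bar x,\delta)$. For distinct $x,x'\in B(\bar x,\delta^2/2)$, apply (ii) with $t=\|x'-x\|/\delta$ and $h=(x'-x)/t$ to get

$$
\|F(x')-F(x)\|\le t(1+\delta)=(1+\delta^{-1})\|x'-x\|.
$$

So $F$ is Lipschitz near $\bar x$. Next, given $h\in X$, choose $\lambda>0$ with $\|h\|\le\lambda\mu$. For $x$ near $\bar x$ and small $t$, (ii) gives

$$
F_{x,t}(h)=\lambda F_{x,\lambda t}(h/\lambda)\in\lambda R(h/\lambda)+\|h\|\,r(x,th)B_Y.
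$$

By (i) we may take $K(h)=\lambda R(h/\lambda)$. ∎

**Theorem 2.3.** *Let $F\colon X\to Y$ be strongly compactly Lipschitzian at $\bar x$, and let $f\colon Y\to\overline{\mathbb R}$ be finite and Lipschitz near $\bar y=F(\bar x)$. Then*

$$
\partial_A(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Af(\bar y)}\partial_A(y^*\circ F)(\bar x).
$$

**Proof:** The statement is local and $F$ is continuous at $\bar x$, so we may assume that $f$ is real-valued. Let $k$ be a Lipschitz constant of $f$ near $\bar y$. Lemma 1.4 applies to $f$ at $\bar y$ and, by Proposition 2.2, to $F$ at $\bar x$.

Let $x^*\in\partial_A(f\circ F)(\bar x)$. By Proposition 1.5 there are nets $x_i\to\bar x$ and $t_i\downarrow0$ with $x^*\le\lim_i(f\circ F)_{x_i,t_i}$. Passing to subnets, we may assume that

$$
F_{x_i,t_i}\to\Phi\in T(F,\bar x)\qquad\text{and}\qquad f_{F(x_i),t_i}\to\varphi\in T(f,\bar y).
$$

Then (1.1) and Lemma 1.4(b) give $x^*\le\varphi\circ\Phi$. Define

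$$
V(y)=\inf_{h\in X}\big[\varphi(\Phi(h)+y)-\langle x^*,h\rangle\big],\qquad y\in Y.
$$

This is an infimum of $k$-Lipschitz functions of $y$, and $V(0)=0$. Hence $V$ is finite and $k$-Lipschitz. By Lemma 1.2 we can pick $y^*\in\partial_AV(0)$. We shall show that $y^*\in\partial_Af(\bar y)$ and $x^*\in\partial_A(y^*\circ F)(\bar x)$.

By Proposition 1.5 there are nets $y_j\to0$ and $s_j\downarrow0$ such that $V_{y_j,s_j}\to\nu$ with $\nu\ge y^*$. Choose $h_j\in X$ so that, with $z_j=\Phi(h_j)+y_j$,

$$
V(y_j)\ge\varphi(z_j)-\langle x^*,h_j\rangle-s_j^2.\tag{2.1}
$$

Let $u\in X$ and $v\in Y$. For $h=h_j+s_ju$ and $y=y_j+s_j\big(v-\Phi_{h_j,s_j}(u)\big)$ we have $\Phi(h)+y=z_j+s_jv$. The definition of $V$ therefore gives

$$
V\Big(y_j+s_j\big(v-\Phi_{h_j,s_j}(u)\big)\Big)\le\varphi(z_j+s_jv)-\langle x^*,h_j+s_ju\rangle.
$$

Subtracting (2.1) and dividing by $s_j$, we obtain

$$
V_{y_j,s_j}\big(v-\Phi_{h_j,s_j}(u)\big)\le\varphi_{z_j,s_j}(v)-\langle x^*,u\rangle+s_j.\tag{2.2}
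$$

The points $h_j$ and $z_j$ need not be bounded. Nevertheless, by Lemma 1.4(c), $\Phi_{h_j,s_j}$ and $\varphi_{z_j,s_j}$ lie in the compact sets $T(F,\bar x)$ and $T(f,\bar y)$. Along a subnet they converge pointwise to some $\Psi\in T(F,\bar x)$ and $\psi\in T(f,\bar y)$. Passing to the limit in (2.2), with Lemma 1.4(b) applied to $V$ on the left side, we get

$$
\langle y^*,v-\Psi(u)\rangle\le\nu\big(v-\Psi(u)\big)\le\psi(v)-\langle x^*,u\rangle\qquad\text{for all }u\in X,\ v\in Y.
$$

Taking $u=0$ gives $y^*\le\psi$, so $y^*\in\partial_Af(\bar y)$ by Proposition 1.5. Taking $v=0$ gives $x^*\le y^*\circ\Psi$. Since $y^*$ is linear and continuous, $y^*\circ\Psi$ is a blow-up of $y^*\circ F$ at $\bar x$. Hence $x^*\in\partial_A(y^*\circ F)(\bar x)$, again by Proposition 1.5. ∎

**Remark.** The hypothesis on $F$ entered only through Proposition 2.2. The conclusion therefore holds for every $F$ with property (C) at $\bar x$.
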